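# Approximate Optimal Power Flow in Direct Current Networks With Curtailable Generation: Logarithmically Many Rounds and Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how fast the nonconvex optimal power flow (OPF) problem can be solved in direct current (DC) networks of arbitrary topology. We assume a uniform voltage upper bound, nonpositive power injection lower bounds, convex nondecreasing Lipschitz costs, voltage bounds on either side of nominal within 0.87–1.22 per unit, and no line constraints. We give an algorithm in which each bus uses only its own data and measurements, and the network settles between steps. Under a margin against voltage collapse, which droop control can always provide, $O(\epsilon^{-3}\log(R/\epsilon))$ rounds suffice to meet every bound and attain the globally optimal cost, up to a normalized additive error $\epsilon$. Here $R$ is the ratio of the total power rating to the smallest one. The bound depends on the topology and conductances only through the margin. Simulating the algorithm solves every feasible instance in this class to fixed accuracy in time nearly linear in the number of lines.

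**Index Terms**—Decentralized control, direct current networks, Laplacian solvers, optimal power flow, reciprocity.

## I. INTRODUCTION

Direct current (DC) networks connect photovoltaic panels, batteries and electronic loads through converters that can measure their voltage and adjust their power quickly. Operating such a network at least cost is an optimal power flow (OPF) problem. It is nonconvex because power is quadratic in voltage.

Gan and Low [1] single out three questions about the convex approach to OPF: 1) whether a relaxation is exact; 2) whether it can be solved at large scale; and 3) whether the computation survives ill-conditioning. They prove that a second-order cone programming (SOCP) relaxation is exact on every DC network with uniform voltage upper bounds, negative injection lower bounds and strictly increasing costs. This is extended to stand-alone networks in [2]. Questions 2) and 3) are treated in [1] by reformulation and experiment. We address them with worst-case bounds.

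Existing methods are of three kinds. A general SOCP solver needs the whole model, and its known worst-case running times are superlinear. Distributed methods [3], [4] pass messages between neighbors, so they can need as many rounds as the network diameter (Example 2 below). Methods of the third kind use local measurements only. A broad class of these fails even to regulate voltage in alternating current networks [5], although local gradient information can be used to tune feedback gains [7]. In [6], DC converters perturb their controls in order to identify the entire network, whose description grows with its size.

We know of no earlier method for this problem with a logarithmic bound on the number of rounds, or with a nearly linear running time on mesh networks.

*Summary of Contributions:* Assumptions A1)–A3) of Section II are essentially the conditions of [1, Theorem 2], together with convex Lipschitz costs and a practical voltage band. There are no line constraints. We obtain three results.

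First, two ordered power flows determine a supporting hyperplane of the set of all power flows, and each bus can measure its own coefficients (Theorem 1). The relative depth of a voltage ripple therefore serves as a nodal price.

Second, we turn this identity into an algorithm that needs no messages and no network model beyond a lower bound $\sigma$ on a margin against voltage collapse (Theorem 2). It takes $O(\sigma^{-2}\epsilon^{-3}\log(1/\delta))$ rounds. The resulting cost exceeds the global optimum by at most $O(\epsilon)$ per unit of rated power. All bounds hold to within $O(\epsilon)$, except at buses that carry a fraction $\delta\le\epsilon$ of the rated power. Neither the number of rounds nor the required precision depends otherwise on the network. A small enough $\delta$ leaves no exceptional bus.

Third, the algorithm can be simulated with a Laplacian solver. This gives a nearly linear time approximation scheme that needs no margin assumption (Theorem 3).

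Section II states the problem and Section III gives the identity. Sections IV and V describe and analyze the algorithm, and Section VI treats its simulation. Proofs are in the Appendix.

## II. OPTIMAL POWER FLOW PROBLEM

### A. Power Flow Model

The buses are $\mathcal N=\{0,\dots,n\}$. Bus 0 is the swing bus, and $\mathcal N^+=\mathcal N\setminus\{0\}$. There are $m$ lines, and line $i\sim j$ has conductance $y_{ij}>0$. Write $i\to j$ if $i\sim j$ and $i<j$.

Let $V_i\ge0$ be the voltage at bus $i$ and $v_i=V_i^2$. The same convention relates $V'$ to $v'$ and $\tilde V$ to $\tilde v$. Let $L$ be the Laplacian, $(LV)_i=\sum_{j\sim i}y_{ij}(V_i-V_j)$, and let $L_+$ be its principal submatrix on $\mathcal N^+$. The power injections are

$$p_i(v)=V_i(LV)_i=\sum_{j\sim i}y_{ij}\big(v_i-\sqrt{v_iv_j}\big).\tag{1}$$

Each $p_i$ is convex in $v$ and nonincreasing in $v_j$ for $j\ne i$. Vector inequalities are componentwise, and $x^+=\max\{x,0\}$. Sums without a stated range run over $\mathcal N^+$.

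### B. Optimal Power Flow Problem

$$\begin{aligned}\textbf{OPF}:\ \min_v\ &\sum_{i\in\mathcal N}f_i(p_i(v))\\ \text{s.t. }&v_0=1;\\&\underline p_i\le p_i(v)\le\overline p_i,\quad \underline v_i\le v_i\le\overline v,\quad i\in\mathcal N^+.\end{aligned}$$

Denote the optimal value by OPT. We assume the following throughout.

- A1) The network is connected and OPF is feasible.
- A2) $\underline p_i\le0$ and $3/4\le\underline v_i\le1\le\overline v\le3/2$ for $i\in\mathcal N^+$.
- A3) Each $f_i:\mathbb R\to\mathbb R$ is convex, nondecreasing and 1-Lipschitz.

A2) allows fixed loads and generators that can be turned down to zero. The Lipschitz constant in A3) fixes the unit of price.

Each bus $i\in\mathcal N^+$ has a *rating* $s_i>0$ with $s_i\ge\max\{|\underline p_i|,|\overline p_i|\}$. Put

$$S=\sum s_i,\qquad R=S/\min_i s_i .$$

Raising every rating to at least the average makes $R\le2n$ and at most doubles $S$.

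## III. PRICES FROM TWO POWER FLOWS

**Theorem 1:** Given $v,v'>0$, define for $i\in\mathcal N$

$$M_i=\frac{V_i'+V_i}2,\qquad\lambda_i=\frac{V_i'-V_i}{V_i'+V_i},\qquad g_i=\frac{p_i(v')-p_i(v)}{(V_i'+V_i)^2}.$$

Then every $\tilde v\ge0$ satisfies

$$\sum_{i\in\mathcal N}\big(\lambda_ip_i(\tilde v)-g_i\tilde v_i\big)=\sum_{i\to j}y_{ij}M_iM_j\frac{\lambda_i+\lambda_j}2\left(\frac{\tilde V_i}{M_i}-\frac{\tilde V_j}{M_j}\right)^2.\tag{2}$$

The theorem is proved in Appendix A. If $v'\ge v$, it shows that $\lambda^Tp(\tilde v)\ge g^T\tilde v$ for all power flows, with equality at $\tilde V=M$. This inequality is global, and $\lambda_i$ and $g_i$ can be measured at bus $i$.

*Example 1:* Take two buses with $y_{01}=1$ and a constant load $d=0.09$, so that $V=(1,0.9)$. The marginal supply at the swing bus is $\partial p_0/\partial d=(1-4d)^{-1/2}=1.25$. Raise the swing voltage until $V_1'=0.91$. Then $\lambda_1/\lambda_0\approx1.247$, and the ratio tends to $1.25$ as the ripple shrinks.

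*Related Work:* Obtaining sensitivities by reciprocity is the adjoint network method [8]. Equilibrium propagation [9] and frequency propagation [10] use it to read local gradients off a perturbed physical system, and we borrow that idea. A circuit analogy for prices in the linearized model appears in [11]. Identity (2) is a discrete Picone identity taken at the midpoint of the two states. This choice makes it exact for finite perturbations.

## IV. A PROBING ALGORITHM

### A. Local Control

Bus $i\in\mathcal N^+$ acts by choosing a continuous *characteristic* $\chi_i$ and injecting $\chi_i(v_i)$. The swing bus chooses $v_0$. Call $v\ge0$ a *subsolution* if it has the chosen $v_0$ and $p_i(v)\le\chi_i(v_i)$ for $i\in\mathcal N^+$.

**Lemma 1:** Suppose that a subsolution exists, and that for some $X\ge v_0$ every $\chi_i$ is negative on $(X,\infty)$. Then there is a greatest subsolution $v$. It satisfies $v_i\le X$ and $p_i(v)=\chi_i(v_i)$ for $i\in\mathcal N^+$.

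Facts of this kind are well known, see e.g. [12], and Appendix B gives a proof. We call $v$ the *high-voltage solution*. Our physical model is quasi-static: buses act in synchronous steps, and after each step the network settles at the high-voltage solution.

Fix $0<\epsilon\le1/20$ and *droop gains* $k_i\in[0,16s_i]$, and put $K_i=s_i/\epsilon$. Bus $i$ keeps a power target $q_i\in[\underline p_i,\overline p_i]$ and a voltage target $r_i\in[\underline v_i,\overline v]$. It uses

$$\chi_i(x)=\min\big\{q_i+k_i(r_i-x),\ K_i(\overline v+\epsilon-x)\big\}.\tag{3}$$

The first branch is droop control, and the second is overvoltage curtailment. Since $K_i>k_i$ and $K_i\epsilon\ge q_i$, the first branch applies up to a knee $z_i\ge\overline v$ and the second beyond it.

### B. Margin Against Collapse

**Definition 1:** The gains have *margin* $\sigma\in(0,1]$ if there is $u$ with $u_0=1$, $1/4\le u_i\le1$ and

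$$p_i(u)\le\underline p_i-\sigma s_i+k_i\sqrt{u_i}\,\big(\underline v_i-\sqrt{u_i}\big),\qquad i\in\mathcal N^+.\tag{4}$$

For $k=0$, this says that the swing bus alone can serve the peak load plus $\sigma s_i$ at every bus, with no voltage below half its nominal value.

**Proposition 1:**

- The gains $k_i=16s_i$ have margin 1 on every network.
- The gains $k=0$ have margin $\sigma$ if $4L_+^{-1}(|\underline p|+\sigma s)\le\mathbf 1$.

The proof is in Appendix B. The second condition has the form of the solvability test in [13].

### C. The Algorithm

Suppose a variable $x$ lies in an interval of length $\ell$ and has received slopes $G_1,\dots,G_t$. An *adaptive step* replaces $x$ by the projection onto the interval of

$$x-\ell\,G_t\big/\sqrt{G_1^2+\dots+G_t^2},\qquad\text{where }0/0=0.$$

Given $0<\delta\le\epsilon$ and a small absolute constant $c>0$, set

$$\beta=c\sigma^2\epsilon^2,\qquad\Gamma=(c\epsilon^2\delta)^{-2},\qquad\eta=\beta/\Gamma^2,\qquad T=\left\lceil\frac{4\ln\Gamma}{\beta\epsilon}\right\rceil.\tag{5}$$

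**Algorithm 1:** Start from any targets in their intervals and from weights $b_i=s_i$. Repeat the following round $T$ times.

1. *Settle.* Bus $i$ applies (3), and $v_0=1$. Bus $i$ reads $v_i$ and picks $a_i\in\partial f_i(q_i)$. The swing bus reads $p_0$ and picks $a_0\in\partial f_0(p_0)$.
2. *Probe.* Bus $i$ adds the constant $\xi_i=\eta b_iv_i$ to its characteristic, and the swing bus sets $v_0'=1+\eta a_0$. Bus $i$ reads its new squared voltage $v_i'$ and computes the price
$$\pi_i=\frac{\min\{v_i',z_i\}-\min\{v_i,z_i\}}{\eta v_i}.$$
3. *Update.* Bus $i$ takes an adaptive step on $q_i$ with slope $a_i-\pi_i$, and one on $r_i$ with slope $b_i-k_i\pi_i$. Using the old value of $r_i$, it sets
$$e_i=r_i-v_i-\epsilon/2,\qquad b_i\leftarrow\min\{\Gamma s_i,\ b_i(1+\beta e_i)\}.$$

Let $\hat q_i$ and $\hat r_i$ be the averages of the targets used in the $T$ rounds. Finally, $v_0=1$ and bus $i$ applies

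$$\hat\chi_i(x)=\min\big\{\hat q_i+k_i(\hat r_i-x)^+,\ K_i(\overline v+\epsilon-x)\big\}.\tag{6}$$

All buses probe at once, so the only signal in the network is one common ripple. The adaptive steps are those of [14]. Exponential weights on constraints are standard in distributed packing and covering algorithms, see e.g. [15].

## V. NUMBER OF ROUNDS

We allow arbitrary errors of up to $\eta^2$ in each reading of a squared voltage, and up to $\eta S$ in each reading of $p_0$. The formulas of Algorithm 1 are evaluated at the readings.

**Theorem 2:** There is an absolute constant $c>0$ with the following property. Assume A1)–A3), let the gains have margin $\sigma$, and let $0<\delta\le\epsilon\le1/20$. Then every high-voltage solution in Algorithm 1 exists. After

$$T=O\big(\sigma^{-2}\epsilon^{-3}\log(1/\delta)\big)$$

rounds, the final state $v$ satisfies:

- $\sum_{i\in\mathcal N}f_i(p_i(v))\le\mathrm{OPT}+37\epsilon S$;
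- $v_i\le\overline v+\epsilon$ and $p_i(v)\ge\underline p_i$ for all $i\in\mathcal N^+$;
- $v_i\ge\underline v_i-\epsilon$ and $p_i(v)\le\overline p_i+\epsilon k_i$ for all $i\in\mathcal N^+$ outside a set of total rating at most $\delta S$.

Theorem 2 is proved in Appendix C. Upper and lower voltage bounds may both bind, and no constraint qualification is assumed. A reading needs $O(\log(1/(\sigma\delta)))$ bits, however short the lines are. The main step is Lemma 2, which bounds the prices in all operating states by a single matrix.

Taking $\delta=\min\{\epsilon,1/(2R)\}$ leaves no room for an exceptional bus.

**Corollary 1:** Under A1)–A3) and margin $\sigma$, the conclusions of Theorem 2 hold at every bus after $O(\sigma^{-2}\epsilon^{-3}\log(R/\epsilon))$ rounds.

A bus with $k_i=0$ respects its injection bounds exactly in every settling step and in the final state. A bus with $k_i>0$ may leave them during the rounds, and voltage lower bounds are guaranteed only at the end.

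Messages between neighbors alone cannot match Corollary 1.

*Example 2:* Take a path with $n$ even and the swing bus at one end. Let $p_i\in[0,1]$, $s_i=1$ and $f_i(x)=x/2$ for $i\in\mathcal N^+$. Let $f_0(x)=ax$ with $a\in\{1/4,3/4\}$. Make the conductances so large that losses are negligible and voltage bounds are slack. After fewer than $n/2$ rounds of messages, the total output $P$ chosen by the far half of the path cannot depend on $a$. Up to the negligible losses, the excess cost is at least $P/4$ in one case and $(n/2-P)/4$ in the other. One of these is at least $S/16$.

## VI. EXTENSION: NEARLY LINEAR TIME

When the model is known, a computer can play the role of the network. The droop is then virtual, so we may take $k_i=16s_i$ and $\sigma=1$. As in [16], exponential weights are combined with a Laplacian solver. Let $Y=\sum_{i\to j}y_{ij}$ and $Q=R(1+Y/S)/\epsilon$.

**Theorem 3:** Assume A1)–A3) and $0<\epsilon\le1/20$. A randomized algorithm computes $v$ with $v_0=1$, cost at most $\mathrm{OPT}+\epsilon S$, and

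$$\underline v_i-\epsilon\le v_i\le\overline v+\epsilon,\qquad\underline p_i-\epsilon s_i\le p_i(v)\le\overline p_i+\epsilon s_i,\qquad i\in\mathcal N^+.$$

The expected number of arithmetic operations, square roots and subgradient evaluations is $O(m\epsilon^{-4}\log^{O(1)}Q)$.

Theorem 3 is proved in Appendix D. It covers instances arbitrarily close to voltage collapse, and the conductances enter only through a logarithm.

## VII. CONCLUSION

Under A1)–A3) and a margin against collapse, a DC network can approximate its own global optimum in logarithmically many rounds of local measurement. Under A1)–A3) alone, a computer can do so in nearly linear time.

The bounds are polynomial in $1/\epsilon$. The parameters (5) are chosen for the proof and are far too conservative for direct use. Line constraints, must-run generation and converter dynamics are not covered.

## APPENDIX

### A. Proof of Theorem 1

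Both sides of (2) are quadratic forms in $\tilde V$. On each side, the coefficient of $\tilde V_i\tilde V_j$ for $i\to j$ is $-y_{ij}(\lambda_i+\lambda_j)$. The coefficients of $\tilde V_i^2$ agree if

$$g_i=\sum_{j\sim i}y_{ij}\Big(\lambda_i-\frac{(\lambda_i+\lambda_j)M_j}{2M_i}\Big).$$

Substituting $V_i'=M_i(1+\lambda_i)$ and $V_i=M_i(1-\lambda_i)$ into (1) gives

$$p_i(v')-p_i(v)=\sum_{j\sim i}y_{ij}\big(4\lambda_iM_i^2-2(\lambda_i+\lambda_j)M_iM_j\big).$$

Dividing by $4M_i^2$ completes the proof. ∎

### B. Proofs of Lemma 1 and Proposition 1

*Lemma 1:* At a bus of maximum voltage, $p_i\ge0$. Hence every subsolution is bounded by $X$, and the subsolutions form a compact set. The componentwise maximum of two subsolutions is a subsolution, because $p_i$ is nonincreasing in $v_j$ for $j\ne i$. A subsolution that maximizes $\sum v_i$ is therefore the greatest. If its inequality at some bus $i$ were strict, $v_i$ could be raised slightly, a contradiction. ∎

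*Proposition 1:* For the first claim take $u_i=1/4$ on $\mathcal N^+$. Then $p_i(u)\le0$, and the right side of (4) is at least $-2s_i+16s_i\cdot\frac12\cdot\frac14=0$.

For the second take $\sqrt u=\mathbf 1-2L_+^{-1}(|\underline p|+\sigma s)$ on $\mathcal N^+$. Its entries lie in $[1/2,1]$, since $L_+^{-1}\ge0$. Then $p_i(u)=-2\sqrt{u_i}\,(|\underline p_i|+\sigma s_i)\le\underline p_i-\sigma s_i$. ∎

### C. Proof of Theorem 2

In this appendix, constants in $O(\cdot)$ are absolute and independent of $c$. Within a round, $v$ and $v'$ denote the true states after Steps 1 and 2, with injections $p$ and $p'$. Let $M,\lambda,g$ be as in Theorem 1, and put

$$\rho_i=\frac{4\lambda_i}\eta=\frac{v_i'-v_i}{\eta M_i^2},\qquad\Lambda=\frac{14\Gamma}\sigma .$$

By (5), $\eta\le\eta\Lambda\le\eta\Lambda^2=O(c\epsilon^2)$.

We have $u_i\le z_i$ and $\sqrt{u_i}\,\underline v_i\le r_i$. So (4) shows that $u$ is a subsolution for (3). By Lemma 1, $v$ exists and

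$$1/4\le u_i\le v_i\le\overline v+\epsilon .$$

It follows from (3) that $|p_i|=O(s_i)$ for $i\in\mathcal N^+$. Currents sum to zero, so $|p_0|=|\sum p_i/V_i|=O(S)$.

Replacing $v_0$ by $v_0'$ turns $v$ into a subsolution for Step 2. Hence $v'$ exists and $v'\ge v$.

**Lemma 2:** There is a nondecreasing map $b\mapsto\Pi(b)\ge\mathbf 1$ on $b\ge0$, the same for all rounds, such that in each round

$$0\le\rho_i\le4(V_i'-V_i)/\eta\le\Pi_i(b)\le\Lambda,\qquad i\in\mathcal N^+.$$

Moreover, $\sum s_i\Pi_i(b)\le8(S+\sum b_i)/\sigma$ for every $b\ge0$.

*Proof:* Put $d_i=k_i-|\underline p_i|/u_i\ge-4s_i$ and $A=L_++\operatorname{diag}(d)$. Let $\phi_i=1-\sqrt{u_i}\in[0,1/2]$. By (4),

$$(A\phi)_i=-\frac{p_i(u)}{\sqrt{u_i}}+d_i\phi_i\ge\frac{\sigma s_i}{\sqrt{u_i}}+k_i(1-\underline v_i)+|\underline p_i|\frac{2\sqrt{u_i}-1}{u_i}\ge\sigma s_i .$$

A matrix with nonpositive off-diagonal entries that maps a nonnegative vector to a positive one has an entrywise nonnegative inverse [17, Ch. 6]. Thus

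$$A^{-1}\ge0,\qquad A^{-1}s\le\mathbf 1/(2\sigma).\tag{7}$$

Consider the current $J_i(x)=\chi_i(x^2)/x$ for $x\ge\sqrt{u_i}$. On the first branch of (3), its slope is $-(q_i+k_ir_i)/x^2-k_i\le-d_i$. On the second, its slope is at most $-K_i\le-d_i$. So $D=V'-V\ge0$ satisfies

$$(LD)_i=\xi_i/V_i'+J_i(V_i')-J_i(V_i)\le4\eta b_i-d_iD_i .$$

Since $0\le D_0\le\eta/2$, the vector $E=(D_i-D_0)_{i\in\mathcal N^+}$ satisfies $AE\le\eta(4b+2s)$. By (7),

$$4D_i/\eta\le\Pi_i(b):=6/\sigma+16(A^{-1}b)_i .$$

Also $\rho_i\le4D_i/\eta$, because $V_i+V_i'\ge1$. The bound $\Pi_i(b)\le\Lambda$ follows from $b\le\Gamma s$ and (7). Finally, $A$ is symmetric, so $s^TA^{-1}b\le\sum b_i/(2\sigma)$. This gives the last claim. ∎

Lemma 2 gives $v_i'-v_i=O(\eta\Lambda)$ and $M_i^2=v_i+O(\eta\Lambda)$. It also gives $|p_i'|\le|p_i|+\xi_i+K_i(v_i'-v_i)=O(s_i)$ for $i\in\mathcal N^+$.

Let $\theta_i$ be the fraction of the interval $[v_i,v_i']$ that lies below $z_i$. If $v_i'=v_i$, let $\theta_i=1$ when $v_i\le z_i$ and $\theta_i=0$ otherwise. Including the reading errors, we have

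$$\pi_i=\theta_i\rho_i+O(c\epsilon^2),\qquad\frac{\xi_i}{\eta M_i^2}=b_i+O(c\epsilon^2s_i),\qquad\rho_0=a_0+O(c\epsilon^2).\tag{8}$$

Fix an optimal solution $v^*$ of OPF with injections $p^*$. As above, $|p_0^*|=O(S)$. Define the cost of a round as $F=f_0(p_0)+\sum f_i(q_i)$.

**Lemma 3:** In each round,

$$\begin{aligned}F-\mathrm{OPT}+\sum b_i(r_i-v_i)\le{}&\sum(a_i-\pi_i)(q_i-p_i^*)\\&+\sum(b_i-k_i\pi_i)(r_i-v_i^*)+O(c\epsilon S).\end{aligned}$$

Lemma 3 bounds the global optimality gap by a sum of local regrets.

*Proof:* The right side of (2) is nonnegative at $\tilde v=v^*$. Let $\Delta$ be its value at $\tilde v=v$, and let $\bar\lambda=\max_i\lambda_i\le\eta\Lambda/4$. Since $V_i/M_i=1-\lambda_i$ and $2M_iM_j(\lambda_i-\lambda_j)=V_i'V_j-V_iV_j'$, summation by parts gives

$$\Delta\le\bar\lambda\sum_{i\to j}y_{ij}M_iM_j(\lambda_i-\lambda_j)^2=\frac{\bar\lambda}2\sum(\lambda_i-\lambda_0)\Big(\frac{V_i}{V_i'}p_i'-\frac{V_i'}{V_i}p_i\Big)=O(\bar\lambda^2S).$$

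Subtract the two instances of (2) and multiply by $4/\eta$. The term with $g_0$ cancels because $v_0^*=v_0$. We obtain

$$\sum_{i\in\mathcal N}\rho_i(p_i^*-p_i)\ge\sum\frac{p_i'-p_i}{\eta M_i^2}(v_i^*-v_i)-O(c\epsilon^2S).$$

Let $\mu_i=\theta_ik_i+(1-\theta_i)K_i$. Then $p_i'-p_i=\xi_i-\mu_i(v_i'-v_i)$. Using (8), we get

$$a_0(p_0^*-p_0)+\sum\rho_i\big[p_i^*+\mu_iv_i^*-p_i-\mu_iv_i\big]\ge\sum b_i(v_i^*-v_i)-O(c\epsilon^2S).\tag{9}$$

We use three facts about bus $i$.

- If $\theta_i>0$, then $v_i\le z_i$, so $p_i+k_iv_i=q_i+k_ir_i$.
- If $\theta_i<1$, then $v_i'\ge z_i$. Since $\chi_i(v_i)\ge\chi_i(v_i')$, we have $p_i+K_iv_i\ge K_i(\overline v+\epsilon)-K_i(v_i'-v_i)$.
- Since $p_i^*\le s_i=K_i\epsilon$, we have $p_i^*+K_iv_i^*\le K_i(\overline v+\epsilon)$.

The bracket in (9) is therefore at most

$$\theta_i\big[(p_i^*-q_i)+k_i(v_i^*-r_i)\big]+K_i(v_i'-v_i).$$

Now $\rho_i\ge0$ and $\rho_iK_i(v_i'-v_i)=O(c\epsilon s_i)$. So (8) and (9) give

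$$a_0(p_0-p_0^*)+\sum\pi_i\big[(q_i-p_i^*)+k_i(r_i-v_i^*)\big]\le\sum b_i(v_i-v_i^*)+O(c\epsilon S).$$

By A3) and the accuracy of the reading of $p_0$,

$$F-\mathrm{OPT}\le a_0(p_0-p_0^*)+\sum a_i(q_i-p_i^*)+2\eta S.$$

Combine the last two inequalities and add $\sum b_i(r_i-v_i)$ to both sides. ∎

**Lemma 4:** Let $x_1,\dots,x_T$ be produced by adaptive steps in an interval of length $\ell$. For every $x$ in the interval and every $\alpha>0$,

$$\sum_{t=1}^TG_t(x_t-x)\le\ell\Big(\alpha\sum_{t=1}^T|G_t|+\alpha^{-1}\max_t|G_t|\Big).$$

*Proof:* This is the standard argument behind [14]. We may assume $\ell>0$ and $G_1\ne0$. The step sizes $h_t=\ell/(\sum_{j\le t}G_j^2)^{1/2}$ are nonincreasing, and

$$2G_t(x_t-x)\le\big[(x_t-x)^2-(x_{t+1}-x)^2\big]/h_t+h_tG_t^2 .$$

Summing bounds the left side of the claim by $\ell^2/(2h_T)+\frac12\sum_th_tG_t^2\le\frac32\ell(\sum_tG_t^2)^{1/2}$. Now use $\sum_tG_t^2\le\max_t|G_t|\sum_t|G_t|$ and the inequality of arithmetic and geometric means. ∎

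We now combine Lemmas 2–4. Superscript $t$ denotes the round. Put

$$B=\sum_{t=1}^T\sum_ib_i^t,\qquad b_i^{\max}=\max_{t\le T+1}b_i^t .$$

Since $|e_i^t|\le2$, the weights stay positive and

$$\sum b_i^{\max}\le S+2\beta B.\tag{10}$$

*Total regret.* The intervals of $q_i$ and $r_i$ have lengths at most $2s_i$ and 1. By Lemma 2 and (8), the product of length and absolute slope is $O(b_i^t+s_i\Pi_i(b^t))$ for both variables. Because $\Pi$ is nondecreasing and common to all rounds, the maximum of this product over $t$ is $O(b_i^{\max}+s_i\Pi_i(b^{\max}))$.

Apply Lemma 4 with $\alpha=\sqrt\beta$, and then use the last claim of Lemma 2, (10) and $\beta T\ge1$. Over all rounds, the two sums on the right of Lemma 3 add up to at most

$$O(1/\sigma)\Big[\sqrt\beta\,(TS+B)+\frac{S+\beta B}{\sqrt\beta}\Big]=O(\sqrt c\,\epsilon)(TS+B)\le\frac\epsilon8(TS+B)$$

for small $c$.

*Average cost.* The weight update gives $\beta b_i^te_i^t\ge b_i^{t+1}-b_i^t$. For small $c$ we have $\eta^2\le\epsilon/8$, so

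$$\sum_{t,i}b_i^t(r_i^t-v_i^t)\ge-\frac S\beta+\frac{3\epsilon}8B .$$

By (5), $S/\beta\le\epsilon TS/4$. For small $c$, the error term in Lemma 3 is at most $\epsilon S/8$. Summing that lemma over the rounds gives

$$\sum_{t=1}^T(F^t-\mathrm{OPT})+\frac\epsilon4B\le\frac\epsilon2TS.\tag{11}$$

*Exceptional buses.* By A3), $F^t-\mathrm{OPT}\ge-O(S)$. So (11) gives $B=O(TS/\epsilon)$, and (10) gives $\sum b_i^{\max}=O(S\epsilon^{-2}\ln\Gamma)$.

Let $\mathcal X$ be the set of buses with $b_i^{\max}=\Gamma s_i$. Since $(\ln\Gamma)/\Gamma\le\Gamma^{-1/2}=c\epsilon^2\delta$, the total rating of $\mathcal X$ is $O(c\delta S)$. This is at most $\delta S$ for small $c$.

For $i\notin\mathcal X$, we have $\prod_t(1+\beta e_i^t)<\Gamma$. The inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ gives $\frac1T\sum_te_i^t\le\epsilon/4+4\beta$. With $\hat v=\frac1T\sum_tv^t$, it follows that

$$\hat r_i-\hat v_i\le\epsilon/2+\eta^2+\epsilon/4+4\beta\le\epsilon,\qquad i\notin\mathcal X.\tag{12}$$

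*Final state.* By convexity, $p_i(\hat v)\le\frac1T\sum_tp_i^t$ for all $i\in\mathcal N$. Averaging each branch of (3) gives

$$p_i(\hat v)\le\min\big\{\hat q_i+k_i(\hat r_i-\hat v_i),\ K_i(\overline v+\epsilon-\hat v_i)\big\},\qquad i\in\mathcal N^+.\tag{13}$$

By A3) and (11),

$$f_0(p_0(\hat v))+\sum f_i(\hat q_i)\le\mathrm{OPT}+\epsilon S/2.\tag{14}$$

By (13), $\hat v$ is a subsolution for (6). So the final state $v$ exists and satisfies $\hat v_i\le v_i\le\overline v+\epsilon$. Hence $p_0(v)\le p_0(\hat v)$ and

$$\underline p_i\le\min\{\hat q_i,0\}\le p_i(v)\le\hat q_i+k_i(\hat r_i-\hat v_i)^+ .$$

Together with (12), this proves the second and third claims.

The last term is at most $16\epsilon s_i$ outside $\mathcal X$ and at most $20s_i$ on $\mathcal X$. By A3) and (14), the cost is at most $\mathrm{OPT}+(\epsilon/2+16\epsilon+20\delta)S\le\mathrm{OPT}+37\epsilon S$. This completes the proof of Theorem 2. ∎

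### D. Proof of Theorem 3

It suffices to reach errors $O(\epsilon)$ and then rescale $\epsilon$. Take $k_i=16s_i$, $\sigma=1$ and $\delta=\min\{\epsilon,1/(2R)\}$, so that $\mathcal X$ is empty.

We use the following result [18]. Let $H$ be a symmetric, diagonally dominant, positive definite $n\times n$ matrix with $O(m)$ nonzero entries. Then $Hx=h$ can be solved to relative error $\gamma$ in the $H$-norm in expected time $O(m\log^{O(1)}(2n)\log(1/\gamma))$.

*Computing one state.* In each round, the current $J_i(x)$ injected by bus $i$ at voltage $x\ge1/2$, including the probe, consists of two pieces of the form $w/x-\kappa x$. On one piece $\kappa=16s_i$ and $0<w\le28s_i$. On the other $\kappa=K_i$ and $0<w\le1.6K_i$. As $K_i\ge20s_i$, the slopes of $J_i$ lie in $[-8K_i,-16s_i]$.

Let $H=L_++8\operatorname{diag}(K)$, and set $y_{i0}=0$ if $i\not\sim0$. The high-voltage solution is a fixed point of

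$$V\mapsto\max\Big\{\tfrac12,\ H^{-1}\big(8K_iV_i+J_i(V_i)+y_{i0}V_0\big)_{i\in\mathcal N^+}\Big\}.$$

We have $H^{-1}\ge0$ and $H^{-1}(8K)\le\mathbf 1$. So this map contracts the maximum norm by the factor $1-2\epsilon$. Starting from $V=\mathbf 1$, $O(\epsilon^{-1}\log(1/\zeta))$ iterations, each accurate to $\epsilon\zeta$, give the state to within $O(\zeta)$.

The condition number of $H$ and the number $n$ are at most $Q$, and the iterates are bounded. Hence any accuracy $Q^{-O(1)}$ costs $O(m\epsilon^{-1}\log^{O(1)}Q)$ in expectation. An error $\zeta$ in the voltages changes the injections by $O(Y\zeta)$ in total. So an accuracy of this order meets the requirements on readings in Theorem 2.

Simulating the $T$ rounds thus takes the claimed time. It yields $\hat q$ and an approximation of $\hat v$, where $\hat q$ and $\hat v$ satisfy (12)–(14).

*Enforcing injection lower bounds.* The contraction argument does not apply to (6), so we replace the final step. Put $q_i^\circ=\hat q_i+2\epsilon k_i$. Let $v^\circ$ be the high-voltage solution for the characteristics $\min\{q_i^\circ,K_i(\overline v+\epsilon-x)\}$. By (12) and (13), $\hat v$ is a subsolution with $p_i(\hat v)\le q_i^\circ-\epsilon k_i$. So $v^\circ$ exists and $v^\circ\ge\hat v$.

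For $\tau\in[0,1]$, let $x^\tau=\tau\hat v+(1-\tau)v^\circ$. By convexity,

$$p_i(x^\tau)\le\min\big\{q_i^\circ-\tau\epsilon k_i,\ K_i(\overline v+\epsilon-x_i^\tau)\big\}.\tag{15}$$

Let $\zeta=\epsilon^2/10$. Suppose we hold a vector $r$ with

$$x^\tau-\zeta\mathbf 1\le r\le v^\circ,\qquad\tau\ge\epsilon/5.\tag{16}$$

Rounding our approximation of $\hat v$ downward gives such an $r$ for $\tau=1$. Consider the characteristics (3) with targets $(q^\circ,r)$, and put $\tau'=(1-\epsilon/8)\tau$. Then

$$x_i^{\tau'}-r_i\le2(\tau-\tau')+\zeta\le\tfrac34\tau\epsilon\le\tau'\epsilon .$$

By (15), $x^{\tau'}$ is a subsolution. So the high-voltage solution $v$ exists and $v\ge x^{\tau'}$.

At any bus with $v_i>v_i^\circ\ge r_i$, we have $p_i(v)\le q_i^\circ$. So $\max\{v,v^\circ\}$ is a subsolution for the characteristics that define $v^\circ$, and therefore $v\le v^\circ$.

These targets still give $0<w\le28s_i$, so $v$ can be computed by the contraction above. Rounding it downward, to within $\zeta$, restores the bounds on $r$ in (16) with $\tau'$ in place of $\tau$.

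After $O(\epsilon^{-1}\log(1/\epsilon))$ repetitions we reach $\epsilon/5\le\tau\le\epsilon/4$. For the next solution $v$, both $r$ and $v$ lie between $v^\circ-\epsilon\mathbf 1$ and $v^\circ$. Hence

$$\underline p_i\le\min\{\hat q_i,0\}\le p_i(v)\le\hat q_i+3\epsilon k_i,\qquad\underline v_i-\epsilon\le\hat v_i\le v_i\le\overline v+\epsilon .$$

Also $p_0(v)\le p_0(\hat v)$, so (14) bounds the cost by $\mathrm{OPT}+O(\epsilon S)$. Output $v$ to an accuracy $Q^{-O(1)}$ that changes the injections by at most $\epsilon\min_is_i$ in total. This completes the proof of Theorem 3. ∎
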